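\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools,booktabs}
\usepackage[textheight=611pt,textwidth=456pt,centering]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
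\newcommand{\define}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\ch}{ch}

\title[Block-sparse semidefinite systems of low rank]{Measurement bounds for
block-sparse semidefinite systems of low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the number of linear measurements from which trace minimization can
recover all block-diagonal positive semidefinite matrices that are both
block-sparse and of low rank. Consider $k\ge s$ real blocks of size $d$, at most
$s$ of them nonzero, and total rank at most $r$, where
$s\le r\le s\lfloor d/2\rfloor$. We show that $r(2d-2r/s+1)$ noise-free
measurements suffice, independently of $k$. For even $r$, no recovery method can
save more than $4r\log_2(4d)$ of them. None can be saved if $r/s$ is an integer
below $d/2$ and $d-r/s$ is a power of two. The same holds for Hermitian blocks,
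with $4r(d-r/s)$ measurements and without the condition that $r$ be even. The
upper bounds come from an analogue of cyclic polytopes for products of
semidefinite cones of arbitrary sizes.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a positive semidefinite (psd) matrix $X^{(0)}$ with $k$ diagonal
blocks is observed through a linear operator $A$ with values in $\R^m$. A
standard way to reconstruct it is to solve
\begin{equation}\label{eq:trace}
  \min\,\{\tr X \,:\, A(X)=A(X^{(0)}),\ X\succeq0,\ X\text{ block-diagonal}\}.
\end{equation}
On psd matrices the trace equals the nuclear norm, which promotes low rank. It
also equals the sum of the nuclear norms of the blocks, which promotes
block-sparsity. We ask how small $m$ can be if \eqref{eq:trace} is to recover
every matrix that has both structures.

Heuer, Matter, Pfetsch and Theobald~\cite[Theorem~3.4]{HMPT} characterized
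uniform block-sparse recovery via \eqref{eq:trace} by a null space property
(NSP); see also~\cite{KPT,Matter}. They treat block-sparsity and low rank as
separate instances of one general framework. They also construct an infinite
family of operators with the nonnegative block NSP, for vector blocks of sizes
$(2,1,\dots,1)$. This family is derived from cyclic polytopes, which allow one
to recover nonnegative $r$-sparse vectors of any length from $2r$ measurements,
see Donoho and Tanner~\cite{DT}. It is natural to ask whether low-rank matrices
with larger blocks admit a similar bound, in which the number of blocks does not
appear, and what the best such bound is.

For a single Hermitian block of size $d$ and rank at most $r<d/2$,
Kech~\cite{Kech} gave $4r(d-r)+d-2r$ measurements that permit convex recovery;
see also Chen et al.~\cite{Chen}. Applied to each block, or to the whole matrix,
this gives a count that grows linearly in $k$. For $s$ nonzero blocks of rank at
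most $\rho$ each, Roth et al.~\cite{Roth} proved recovery by a thresholding
algorithm from $O(s\rho d+s\log(ek/s))$ Gaussian measurements. Lower bounds for
a single block come from the degrees of determinantal
varieties~\cite{CEHV,FFL,Xu} and from nonimmersion
theorems~\cite{HMW,KVW}. We are not aware of earlier matching upper and lower
bounds for many blocks of low rank. The main difficulty is that one knows
neither which blocks are nonzero nor how the rank is distributed among them.

\smallskip\noindent
\textbf{Main contributions.}
1. We assign a weight to each block, depending on its size $n$ and its rank $r$.
For $2r\le n$, the weight is the dimension of the variety of self-adjoint
matrices of rank at most $2r$. For arbitrary block sizes and every $m$, we
construct one operator with $m$ measurements for which \eqref{eq:trace} recovers
\emph{every} psd matrix of total weight at most $m$, see
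Theorem~\ref{thm:main}. The construction has two parameters that must be
sufficiently small, and we do not estimate its conditioning. For equal block
sizes, Proposition~\ref{pr:explicit} gives an explicit operator with more
measurements.

2. We prove lower bounds that hold for every recovery method, even if a rank
bound $r_i\le n_i/2$ is known for each block, where $n_i$ is the block size. The
total weight is necessary if, for the nonzero blocks, $2r_i<n_i$ and $n_i-r_i$
is a power of two (Theorem~\ref{thm:exact}). For arbitrary block sizes it is
necessary up to $4\sum_i r_i\log_2 n_i$, provided that the $r_i$ are even in the
real case (Theorem~\ref{thm:general}).

3. These results yield the bounds stated in the abstract, see
Corollary~\ref{cor:sr}. For instance, let $k\ge r$ and $d=2^a+1\ge3$. Then
recovering all real psd matrices of rank at most $r$ with $k$ blocks of size $d$
takes exactly $r(2d-1)$ measurements. The same number is needed if one is told
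that the matrix consists of $r$ specified blocks of rank at most one.

\smallskip
Section~\ref{sec:nsp} introduces the weights and the relevant NSP. The operators
are constructed in Section~\ref{sec:construction}, and the lower bounds are
proved in Section~\ref{sec:lower}. Section~\ref{sec:equal} compares the bounds
for blocks of equal size, and Section~\ref{sec:open} lists what remains open.

\smallskip\noindent
\textbf{Notation.}
Let $\F\in\{\R,\C\}$, and let $\cH^n$ be the real vector space of self-adjoint
$n\times n$ matrices over $\F$. We identify
$\cE\define\cH^{n_1}\times\dots\times\cH^{n_k}$ with the space of block-diagonal
matrices $X$ with blocks $X_1,\dots,X_k$. All operators are $\R$-linear, and
$\cN(A)$ is the null space of $A$. We write $[k]\define\{1,\dots,k\}$, denote
the imaginary unit by $\ii$, and denote the $2$-adic valuation by $v_2$.

\section{Rank profiles and a null space property}\label{sec:nsp}

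A \emph{profile} is an integer vector $\br=(r_1,\dots,r_k)$ with
$0\le r_i\le n_i$. Profiles are compared componentwise. The \emph{rank profile}
of $X\in\cE$ is $(\rank X_1,\dots,\rank X_k)$. For $V\in\cE$, let $\nu(V)$ be
the profile whose $i$th entry is the number of negative eigenvalues of $V_i$.
We will often use that $\{V:\nu(V)\le\br\}$ is closed and invariant under
blockwise congruence.

\begin{definition}\label{de:weight}
For $0\le r\le n/2$, let
\begin{equation}\label{eq:delta}
  \delta(n,r)\define
  \begin{cases}
    r(2n-2r+1) & \text{if }\F=\R,\\
    4r(n-r)    & \text{if }\F=\C.
  \end{cases}
\end{equation}
For $r>n/2$, let $\delta(n,r)\define\dim\cH^n$ if $n$ is even, and
$\delta(n,r)\define\dim\cH^n+1$ if $n$ is odd. The \emph{weight} of a profile is
$\Delta(\br)\define\sum_{i=1}^k\delta(n_i,r_i)$.
\end{definition}

The number \eqref{eq:delta} is the dimension of $\{V\in\cH^n:\rank V\le2r\}$.
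The weight is nondecreasing in each entry of the profile.

\begin{example}
If all blocks have size one, then psd matrices are nonnegative vectors, and a
vector with $r$ nonzero entries has weight $2r$. A real block of size $5$ has
weight $9$ if its rank is one, weight $14$ if its rank is two, and weight $16$
if its rank is larger.
\end{example}

The following criterion is a routine variant of the semidefinite NSPs
in~\cite{HMPT,OH,WXT}.

\begin{lemma}\label{le:nsp}
Let $A\colon\cE\to\R^m$ be an operator, and let $\cR$ be a set of profiles that
is closed under decreasing entries. The following are equivalent.
\begin{itemize}
\item[(i)] Every psd $X^{(0)}\in\cE$ with rank profile in $\cR$ is the unique
  optimal solution of \eqref{eq:trace}.
\item[(ii)] No $V\in\cN(A)\setminus\{0\}$ satisfies both $\tr V\le0$ and
  $\nu(V)\in\cR$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (ii). Let $X$ be feasible with $\tr X\le\tr X^{(0)}$, and put
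$V=X-X^{(0)}$. The block $V_i$ is psd on the kernel of $X^{(0)}_i$, so it has at
most $\rank X_i^{(0)}$ negative eigenvalues. Thus $\nu(V)\in\cR$, and $V=0$.

Conversely, let $V$ violate (ii), and let $V=V^+-V^-$ be its decomposition into
positive and negative part. Then $X^{(0)}=V^-$ has rank profile $\nu(V)$, and
$V^+$ is a different feasible point whose trace is not larger.
\end{proof}

\section{Operators for all rank profiles of bounded weight}
\label{sec:construction}

The main result of this section is the following.

\begin{theorem}\label{thm:main}
For all block sizes $n_1,\dots,n_k$ and every $m\ge1$, there is an operator
$A\colon\cE\to\R^m$ such that every psd matrix $X^{(0)}\in\cE$ with
\[
  \sum_{i=1}^k\delta\bigl(n_i,\rank X^{(0)}_i\bigr)\le m
\]
is the unique optimal solution of \eqref{eq:trace}.
\end{theorem}

For the proof, we split each block into layers that consist of univariate
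polynomials. In a suitable limit, a block with at most $r$ negative eigenvalues
has all layers except the first $r$ in fixed pointed cones. This turns the
question about ranks into one about sparse vectors, which we treat first.

\subsection{Sparse vectors in products of cones}

The next lemma adapts the argument behind Gale's evenness condition for cyclic
polytopes~\cite{Gale}.

\begin{lemma}\label{le:cones}
For $c\in[N]$, let $E_c$ be a finite-dimensional real vector space, let
$K_c\subseteq E_c$ be a closed convex cone with $K_c\cap(-K_c)=\{0\}$, and put
$w_c\define\max\{\dim E_c,2\}$. For every $m\ge1$ there is a linear map
$\Phi\colon E_1\times\dots\times E_N\to\R^{m+1}$ such that
\[
  \sum_{c\,:\,z_c\notin K_c}w_c>m
  \qquad\text{for all }z\in\cN(\Phi)\setminus\{0\}.
\]
\end{lemma}

\begin{proof}
After embedding $E_c$ into a larger space, we may assume $\dim E_c=w_c$. Choose
linear coordinates $z_{c,1},\dots,z_{c,w_c}$ on $E_c$ such that $z_{c,1}>0$ on
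$K_c\setminus\{0\}$. Put $t_{c,1}=2c$ and $t_{c,2}=2c+1$, and let the nodes
$t_{c,j}$ with $3\le j\le w_c$ be pairwise distinct negative integers. For a
parameter $\eta>0$ and a real polynomial $f$, let
\[
  \Lambda_c(f,z_c)\define f(t_{c,1})\,z_{c,1}
  +\eta\sum_{j=2}^{w_c}f(t_{c,j})\,z_{c,j}.
\]
The components of $\Phi(z)$ are the sums $\sum_c\Lambda_c(f,z_c)$ for
$f=1,t,\dots,t^m$.

For $S\subseteq[N]$, let $f_S(t)\define\prod_{c\in S}\prod_{j=1}^{w_c}(t-t_{c,j})$.
If $b\notin S$, then $f_S(2b)>0$, because $(2b-2c)(2b-2c-1)>0$ for $c\ne b$ and
the remaining nodes are negative. There are finitely many pairs $(S,b)$, and the
unit vectors in $K_b$ form a compact set. Hence we can fix $\eta$ so small that
\begin{equation}\label{eq:positive}
  \Lambda_b(f_S,z_b)>0
  \qquad\text{for all }S\subseteq[N],\ b\notin S,\ z_b\in K_b\setminus\{0\}.
\end{equation}

Now let $\Phi(z)=0$, put $S=\{c:z_c\notin K_c\}$, and suppose
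$\sum_{c\in S}w_c\le m$. Then $\deg f_S\le m$, so
$\sum_{b\notin S}\Lambda_b(f_S,z_b)=0$. By \eqref{eq:positive}, $z_b=0$ for all
$b\notin S$. The remaining coordinates of $z$ belong to at most $m$ distinct
nodes. The corresponding Vandermonde columns are linearly independent, so $z=0$.
\end{proof}

\subsection{From negative eigenvalues to nonnegative polynomials}

Identify a matrix $V=(V_{ab})_{a,b=0}^{n-1}$ with the polynomial
\[
  V(x,y)=\sum_{a,b=0}^{n-1}V_{ab}\,x^ay^b .
\]
The matrix is self-adjoint if and only if $V(y,x)=\overline{V(x,y)}$ for all real
$x,y$. For real $\xi$ and $\lambda\ne0$, the substitution $x=\xi+\lambda u$,
$y=\xi+\lambda v$ is a congruence by a real invertible matrix.

For a real univariate polynomial $p$, define $\tilde p(x,y)$ by linear extension
of
\[
  x^{2a}\mapsto x^ay^a,\qquad x^{2a+1}\mapsto\tfrac12\,x^ay^a(x+y).
\]
Then $\tilde p$ is real and symmetric, and $\tilde p(x,x)=p(x)$. If
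$\deg p\le2e$, then $\tilde p$ has degree at most $e$ in each variable.

Let $\cP^n$ be the space of sequences $p=(p_0,p_1,\dots)$ of real polynomials
with $\deg p_j\le2(n-1-j)$ for $j<n$ and $p_j=0$ for $j\ge n$. If $\F=\R$, we
also require $p_j=0$ for odd $j$. For $\eps>0$, define
\begin{equation}\label{eq:T}
  T_\eps\colon\cP^n\to\cH^n,\qquad
  (T_\eps p)(x,y)\define
  \sum_{j=0}^{n-1}\Bigl(\frac{\ii(x-y)}{\eps}\Bigr)^{j}\,\tilde p_j(x,y).
\end{equation}
This is a version of the classical Clebsch--Gordan expansion. If $j$ is minimal
with $p_j\ne0$, then dividing \eqref{eq:T} by $(x-y)^j$ and setting $y=x$ leaves
a nonzero multiple of $p_j$. So $T_\eps$ is injective. Summing $2n-2j-1$ over the
admissible $j$ gives $n^2$ for $\F=\C$ and $\binom{n+1}{2}$ for $\F=\R$. Hence
$T_\eps$ is an isomorphism.

The last step of the next proof counts the negative eigenvalues of an
antidiagonal matrix. This device is also used in~\cite{Chen,Kech}.

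\begin{lemma}\label{le:limit}
Let $\eps_t>0$ with $\eps_t\to0$, and let $p^{(t)}\to p$ in $\cP^n$. If every
$T_{\eps_t}p^{(t)}$ has at most $r$ negative eigenvalues, then $p_j=0$ for all
$j>2r$, and $p_{2r}\ge0$ on $\R$.
\end{lemma}

\begin{proof}
Fix $\xi\in\R$. The substitution $x=\xi+\eps_tu$, $y=\xi+\eps_tv$ shows that
$T_{\eps_t}p^{(t)}$ is congruent to
\[
  \sum_j\bigl(\ii(u-v)\bigr)^j\,\tilde p^{(t)}_j(\xi+\eps_tu,\xi+\eps_tv).
\]
These polynomials converge coefficientwise to
$Q(u,v)=\sum_jp_j(\xi)(\ii(u-v))^j$. Thus $Q$ has at most $r$ negative
eigenvalues.

If all $p_j(\xi)$ vanish, there is nothing to show at $\xi$. Otherwise, let $j$
be maximal with $p_j(\xi)\neq0$. Then
\[
  p_j(\xi)\bigl(\ii(u-v)\bigr)^j
  =\lim_{\lambda\to\infty}\lambda^{-j}Q(\lambda u,\lambda v)
\]
has at most $r$ negative eigenvalues as well. The nonzero entries of this matrix
are exactly those in the positions $(a,j-a)$ with $0\le a\le j$. Each of the
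$\lceil j/2\rceil$ index pairs $a<j-a$ gives a $2\times2$ direct summand with zero
diagonal, and hence one negative eigenvalue. If $j=2l$, there is also a
$1\times1$ summand, equal to $\binom{2l}{l}p_j(\xi)$. Therefore $j\le2r$, and
$j=2r$ implies $p_j(\xi)>0$. Since $\xi$ was arbitrary, the lemma follows.
\end{proof}

For an integer $l$ with $0\le l<n/2$, we call $(p_{2l},p_{2l+1})$ the $l$th
\emph{layer} of $p$. Let $E_{n,l}$ be the space of these pairs, so that
$\cP^n=\prod_lE_{n,l}$. It contains the closed convex pointed cone
\[
  K_{n,l}\define\{(q,0)\in E_{n,l}\,:\,q\ge0\text{ on }\R\}.
\]
The numbers $w_{n,l}\define\max\{\dim E_{n,l},2\}$ are
\begin{equation}\label{eq:layers}
  w_{n,l}=
  \begin{cases}
    2n-4l-1 & \text{if }2l+1<n\text{ and }\F=\R,\\
    4n-8l-4 & \text{if }2l+1<n\text{ and }\F=\C,\\
    2       & \text{if }2l+1=n.
  \end{cases}
\end{equation}
Comparing with Definition~\ref{de:weight} gives
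\begin{equation}\label{eq:sum}
  \delta(n,r)=\sum_{0\le l<\min\{r,\,n/2\}}w_{n,l}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m\ge\dim\cE$, any injective operator will do. So let $m<\dim\cE$. Apply
Lemma~\ref{le:cones} to the cones $K_{n_i,l}$ of all layers of all blocks. This
gives a map $\Phi\colon\cP^{n_1}\times\dots\times\cP^{n_k}\to\R^{m+1}$. Let
$T_\eps$ act blockwise, and put $U\define T_\eps(\cN(\Phi))$. This subspace of
$\cE$ has codimension at most $m+1$. We claim that, for all sufficiently small
$\eps$,
\begin{equation}\label{eq:indefinite}
  \Delta(\nu(V))>m\qquad\text{for all }V\in U\setminus\{0\}.
\end{equation}

Otherwise there are $\eps_t\to0$ and unit vectors $p^{(t)}\in\cN(\Phi)$ with
$\Delta(\nu(T_{\eps_t}p^{(t)}))\le m$. After passing to a subsequence, the
profile $\br=\nu(T_{\eps_t}p^{(t)})$ is constant, and $p^{(t)}$ converges to a
unit vector $p\in\cN(\Phi)$. By Lemma~\ref{le:limit}, the $l$th layer of the
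$i$th block of $p$ lies in $K_{n_i,l}$ whenever $l\ge r_i$. By \eqref{eq:sum},
the numbers $w_{n_i,l}$ of the other layers sum to $\Delta(\br)\le m$. This
contradicts Lemma~\ref{le:cones} and proves the claim.

Fix such an $\eps$. By \eqref{eq:indefinite}, $U$ contains no nonzero psd matrix.
Separating $U$ from the compact convex set of psd matrices of trace one gives a
positive definite $Z\in\cE$ with $\tr(ZV)=0$ for all $V\in U$. Replace $U$ by
$Z^{1/2}UZ^{1/2}$. This preserves \eqref{eq:indefinite}, and now every element of
$U$ has trace zero. In particular, the identity $I$ is not in $U$, so $U+\R I$
has codimension at most $m$. Choose $A\colon\cE\to\R^m$ with $\cN(A)=U+\R I$.

Let $V=V'-\lambda I\ne0$ with $V'\in U$ and $\tr V\le0$. Then $\lambda\ge0$. If
$V'\ne0$, then $\nu(V)\ge\nu(V')$, and $\Delta(\nu(V))>m$ by
\eqref{eq:indefinite}. If $V'=0$, then $V$ is negative definite, and
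$\Delta(\nu(V))\ge\dim\cE>m$. Lemma~\ref{le:nsp} with
$\cR=\{\br:\Delta(\br)\le m\}$ completes the proof.
\end{proof}

\subsection{An explicit operator}

At the price of more measurements, the parameters $\eta$ and $\eps$ can be
avoided. Let all blocks have size $d$, and fix distinct real numbers
$t_1,\dots,t_k$. For $V\in\cE$, put
\[
  F_V(x,y)\define\sum_{i=1}^k e^{\ii t_i(x-y)}\,V_i(x,y),
  \qquad
  F_V(x+y,x-y)=\sum_{a\ge0}c_a(x)\,(\ii y)^a .
\]
Each $c_a$ is a polynomial of degree at most $2d-2$ that depends linearly on $V$.
It is real because $F_V(y,x)=\overline{F_V(x,y)}$.

\begin{proposition}\label{pr:explicit}
Let $r\ge1$. Let $A(V)\in\R^{2r(2d-1)+1}$ consist of the coefficients of
$c_0,\dots,c_{2r-1}$ and the number
$\int_0^1(\partial_x^r\partial_y^rF_V)(x,x)\,dx$. Then every psd
$X^{(0)}\in\cE$ of rank at most $r$ is the only feasible point of
\eqref{eq:trace}.
\end{proposition}

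\begin{proof}
As in Lemma~\ref{le:nsp}, it suffices to show that a matrix $V\in\cN(A)$ with
$q\le r$ negative eigenvalues is zero. The spectral decompositions of the blocks
give
\[
  F_V(x,y)=\sum_{j=1}^{p}f_j(x)\overline{f_j(y)}
          -\sum_{j=1}^{q}g_j(x)\overline{g_j(y)}
\]
with linearly independent exponential polynomials
$f_1,\dots,f_p,g_1,\dots,g_q$. Recall that the Wronskian of linearly independent
analytic functions does not vanish identically. Let $Lf$ be the Wronskian of
$g_1,\dots,g_q,f$. Then $L$ is a differential operator of order $q$ that
annihilates all $g_j$ and none of the $f_j$. Its leading coefficient $W$ is a
nonzero analytic function.

Since $c_0=\dots=c_{2r-1}=0$, all derivatives of $F_V$ of total order less than
$2r$ vanish on the diagonal. Applying $L$ in $x$ and $\overline L$ in $y$
therefore gives
\[
  \sum_{j=1}^p|Lf_j(x)|^2=|W(x)|^2\,(\partial_x^q\partial_y^qF_V)(x,x).
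\]
If $q<r$, the right-hand side is zero. If $q=r$, the identity shows that the
polynomial $(\partial_x^r\partial_y^rF_V)(x,x)$ is nonnegative. Its integral
over $[0,1]$ vanishes, so the right-hand side is zero again. Hence $p=0$. Now
$0=F_V(x,x)=-\sum_j|g_j(x)|^2$ gives $q=0$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

For a profile $\br$, let $\cE_+(\br)$ be the set of psd matrices in $\cE$ with
rank profile at most $\br$. If any method recovers all these matrices, then $A$
is injective on $\cE_+(\br)$, and we use nothing else. Blocks with $r_i=0$ can be
deleted, so the proofs assume $r_i\ge1$ for all $i$. The measurements may mix the
blocks, so lower bounds for single blocks cannot simply be added. We use two
invariants that are multiplicative under products.

\subsection{An exact bound}

The following proof extends the odd-degree argument of~\cite{CEHV,FFL,Xu} to
products. It needs an additional step that controls the signature of every
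block.

\begin{theorem}\label{thm:exact}
Suppose that, for every $i$ with $r_i>0$, we have $2r_i<n_i$ and $n_i-r_i$ is a
power of two. If $A\colon\cE\to\R^m$ is injective on $\cE_+(\br)$, then
$m\ge\Delta(\br)$.
\end{theorem}

The complexification of $\cH^n$ consists of the complex symmetric matrices if
$\F=\R$, and of all complex matrices if $\F=\C$.

\begin{lemma}\label{le:odd}
If $0<2r<n$ and $n-r$ is a power of two, then the variety of matrices of rank at
most $2r$ in $\cH^n\otimes\C$ has odd degree.
\end{lemma}

\begin{proof}
Put $q=2r$ and $c=n-q$. By Harris and Tu~\cite{HT}, the degree is
\[
  \prod_{j=0}^{c-1}\frac{\binom{n+j}{c-j}}{\binom{2j+1}{j}}
  \quad\text{if }\F=\R,
  \qquad
  \prod_{j=0}^{c-1}\frac{\binom{n+j}{q}}{\binom{q+j}{q}}
  \quad\text{if }\F=\C.
\]
Using $\prod_{j<c}\binom{2j+1}{j}=\prod_{j<c}\binom{c+j}{c-j}$ in the first case,
we can write both numbers as
\[
  \prod_{(a,b)\in J}\frac{q+h_{ab}}{h_{ab}},\qquad h_{ab}\define a+b-1,
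\]
where $J=\{(a,b)\in[c]^2:a\le b\}$ and $J=[c]^2$, respectively. The involution
$(a,b)\mapsto(c+1-b,c+1-a)$ of $J$ replaces $h_{ab}$ by $2c-h_{ab}$. Applying it
to the numerators shows that the degree equals
$\prod_J(2(n-r)-h_{ab})/h_{ab}$. Since $0<h_{ab}<2(n-r)$ and $2(n-r)$ is a power
of two, every factor has $2$-adic valuation zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\Delta=\Delta(\br)$, and note that $\Delta\ge5$. We show that the null
space of every $A\colon\cE\to\R^{\Delta-1}$ contains a unit vector $V$ with
$\nu(V)\le\br$ and $\nu(-V)\le\br$. Then $V^+$ and $V^-$ are distinct elements of
$\cE_+(\br)$ with the same measurements. Operators with fewer components can be
padded with zeros. By compactness, the set of operators that admit such a $V$ is
closed, so it suffices to treat almost every $A$.

Let $\cZ\subseteq\cE\otimes\C$ be defined by $\rank V_i\le2r_i$ for all $i$. This
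cone has dimension $\Delta$ and is invariant under conjugation with respect to
$\cE$. Its degree is the product of the degrees of its factors, which is odd by
Lemma~\ref{le:odd}. For almost every $A$, the complexified null space meets $\cZ$
in exactly $\deg\cZ$ lines. Conjugation permutes these lines, so an odd number of
them are real. Hence the number of unit vectors in $\cN(A)\cap\cZ$ is congruent
to $2$ modulo $4$.

For an integer vector $\ba$ with $0\le\ba\le2\br$, let $\Sigma_{\ba}$ be the set
of unit vectors $V\in\cE$ with rank profile $2\br$ and $\nu(V)=\ba$. It is a
manifold of dimension $\Delta-1$. Its closure is contained in
$\Sigma_{\ba}\cup\Sigma'$, where $\Sigma'$ consists of the unit vectors in
$\cZ\cap\cE$ with $\rank V_i<2r_i$ for some $i$. Lowering the rank of block $i$
from $2r_i$ to $2r_i-1$ lowers the dimension by $n_i-2r_i+1$ if $\F=\R$, and by
$2(n_i-2r_i)+1$ if $\F=\C$. Both numbers are at least two. So $\Sigma'$ is a
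finite union of manifolds of dimension at most $\Delta-3$.

Write $A=(A',f)$, where $A'$ has $\Delta-2$ components. By the parametric
transversality theorem, for almost every $A$ the map $A'$ has no zero on
$\Sigma'$, and $0$ is a regular value of both $A'$ and $A$ on each
$\Sigma_{\ba}$. Then $\Sigma_{\ba}\cap\cN(A')$ is a compact one-dimensional
manifold without boundary, that is, a finite union of circles. The function $f$
has only simple zeros on these circles. Therefore
$z_{\ba}\define|\Sigma_{\ba}\cap\cN(A)|$ is even.

The map $V\mapsto-V$ shows that $z_{\ba}=z_{2\br-\ba}$. Thus
$\sum_{\ba\ne\br}z_{\ba}$ is divisible by $4$. Since
$\sum_{\ba}z_{\ba}\equiv2\pmod4$, we get $z_{\br}\ne0$, as required.
\end{proof}

\subsection{A bound for arbitrary block sizes}

Without the arithmetic condition, the weight is still necessary up to a term
that is logarithmic in the block sizes.

\begin{theorem}\label{thm:general}
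Suppose that $2r_i\le n_i$ for all $i$. If $\F=\R$, suppose also that all $r_i$
are even. If $A\colon\cE\to\R^m$ is injective on $\cE_+(\br)$, then
\[
  m\ge\Delta(\br)-4\sum_{i=1}^k r_i\log_2n_i .
\]
\end{theorem}

We use a form of the nonembedding theorem of Atiyah and Hirzebruch~\cite{AH}.
Results of this type were applied to homogeneous spaces by
Walgenbach~\cite{Walgenbach} and to quantum tomography in~\cite{HMW,KVW}. We
include the short proof of the version that we need.

\begin{lemma}\label{le:AH}
Let $Y$ be a compact connected complex manifold with a holomorphic line bundle
$H$, and let $P$ be the polynomial with $P(t)=\chi(Y,H^{\otimes t})$ for
$t\in\Z$. If there is a continuous, locally injective map $f\colon Y\to\C^h$,
then $2^hP(1/2)\in\Z$.
\end{lemma}

\begin{proof}
Let $G=\Z/2$ act trivially on $Y$, and by $-1$ on $\C^h$ and on the fibers of the
tangent bundle $T$. In equivariant K-theory we have
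$K_G(Y)=K(Y)[\sigma]/(\sigma^2-1)$, where $\sigma$ is the sign representation.
We use two standard facts.
\begin{itemize}
\item[(a)] For a complex $G$-bundle $E$ over a compact base, with disc bundle $D$
  and sphere bundle $S$, the module $K_G(D,S)$ is generated over $K_G$ of the
  base by a Thom class. This class restricts to $\sum_j(-1)^j\Lambda^jE^*$ on the
  zero section~\cite[\S3]{Segal}.
\item[(b)] For every $\xi\in K(Y)$, the number $\int_Y\ch(\xi)\td(Y)$ is an
  integer~\cite{AHRR}.
\end{itemize}

Choose a Riemannian metric on $Y$. On a sufficiently small disc bundle
$D\subseteq T$, the map $(y,v)\mapsto f(\exp_yv)-f(\exp_y(-v))$ is equivariant
and vanishes exactly on the zero section. By (a), it pulls the Thom class of
$\C^h$ back to a multiple of the Thom class of $T$. Restricting to the zero
section shows that $(1-\sigma)^h$ is a multiple of
$\sum_j(-\sigma)^j\Lambda^jT^*$. Setting $\sigma=-1$, we find $\xi\in K(Y)$ with
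$2^h=\xi\cdot\sum_j\Lambda^jT^*$.

Let $x_1,\dots,x_N$ be the Chern roots of $T$, and let $\omega=c_1(H)$. Then
$\ch(\xi)=2^h\prod_j(1+e^{-x_j})^{-1}$, and
\[
  \int_Y\ch(\xi\otimes H)\td(Y)
  =2^{h-N}\int_Ye^{\omega}\prod_{j=1}^N\frac{2x_j}{1-e^{-2x_j}}
  =2^h\int_Ye^{\omega/2}\prod_{j=1}^N\frac{x_j}{1-e^{-x_j}} .
\]
The second equality holds because only terms of degree $N$ in $\omega$ and the
$x_j$ contribute. By the Hirzebruch--Riemann--Roch theorem, the right-hand side
is $2^hP(1/2)$. By (b), the left-hand side is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
First consider one block, of size $n$ and with rank bound $r\ge1$. We construct a
pair $(Y,H)$ and a continuous, locally injective map from $Y$ to the psd matrices
of rank $r$ such that
\begin{equation}\label{eq:valuation}
  -2\,v_2\bigl(P(1/2)\bigr)\ge\delta(n,r)+1-4r\log_2n .
\end{equation}
In both cases $Y$ is a generalized flag manifold and $H$ belongs to a dominant
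weight $\lambda$. By the Borel--Weil--Bott theorem~\cite{Bott}, for integers
$t\ge0$ the value $P(t)$ is the dimension of the irreducible representation with
highest weight $t\lambda$. It is therefore given by Weyl's dimension formula.

Call $R(t)=\prod_c(t+c)/c$ a \emph{run of length $u$} if $c$ ranges over $u$
consecutive positive integers. The product of these integers is divisible by
$u!$, and $v_2(u!)\ge u-\log_2(u+1)$. Hence
\begin{equation}\label{eq:run}
  -v_2\bigl(R(1/2)\bigr)\ge2u-\log_2(u+1).
\end{equation}

For $\F=\C$, let $Y$ be the Grassmannian of $r$-dimensional subspaces of $\C^n$.
Map each subspace to its orthogonal projector, and let $H$ be the Pl\"ucker
bundle. Then
\[
  P(t)=\prod_{a=1}^r\ \prod_{b=r+1}^n\frac{t+b-a}{b-a}
\]
is a product of $r$ runs of length $n-r$. By \eqref{eq:run}, the left-hand side
of \eqref{eq:valuation} is at least $4r(n-r)-2r\log_2n$, which suffices.

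For $\F=\R$, write $r=2p$ and let
\[
  Y=SO(n)\big/\bigl(SO(2)^p\times SO(n-2p)\bigr)
\]
be the manifold of $p$-tuples of mutually orthogonal oriented planes in $\R^n$.
The stabilizer is the centralizer of a torus, so $Y$ is a generalized flag
manifold, and in particular complex. Map a tuple to $\sum_{a=1}^pa\,\Pi_a$, where
$\Pi_a$ is the orthogonal projector onto the $a$th plane. This matrix determines
the planes up to orientation, so the map is locally injective.

Let $\ell=\lfloor n/2\rfloor$ and $\lambda=e_1+\dots+e_p$. The positive roots are
$e_a\pm e_b$ for $a<b\le\ell$, together with the $e_a$ if $n$ is odd. Their half
sum has coordinates $n/2-a$. Weyl's formula gives
\[
  P(t)=\prod_{a=1}^p\Biggl(\,
    \prod_{b=p+1}^{\ell}\frac{t+b-a}{b-a}\cdot\frac{t+n-a-b}{n-a-b}\Biggr)
    \Biggl(\,\prod_{b=a'}^{p}\frac{2t+n-a-b}{n-a-b}\Biggr),
\]
where $a'=a+1$ for even $n$ and $a'=a$ for odd $n$. For each $a$, the first
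bracket consists of two runs of length $u=\ell-p$. Here $2u\ge n-r-1$ and
$u+1\le n/2$, so the right-hand side of \eqref{eq:run} is at least
$n-r-\log_2n$. At $t=1/2$, the second bracket telescopes to
$(n-a-a'+1)/(n-a-p)$, whose valuation is at most $\log_2n$. Altogether,
\[
  -2\,v_2\bigl(P(1/2)\bigr)\ge2r(n-r)-3r\log_2n=\delta(n,r)-r-3r\log_2n .
\]
Since $n\ge4$, we have $r+1\le r\log_2n$, and \eqref{eq:valuation} follows.

Finally, take the product of the manifolds of all blocks, with the exterior
tensor product of their line bundles. Its polynomial is the product of the
individual polynomials $P_i$. Composing with $A$ gives a locally injective map to
$\R^m\subseteq\C^h$, where $h=\lceil m/2\rceil$. By Lemma~\ref{le:AH} and
\eqref{eq:valuation},
\[
  m+1\ge2h\ge-2\sum_{i}v_2\bigl(P_i(1/2)\bigr)
  \ge\Delta(\br)+1-4\sum_ir_i\log_2n_i. \qedhere
\]
\end{proof}

\section{Comparison of the bounds for blocks of equal size}\label{sec:equal}

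Let all $k$ blocks have size $d$, and let $1\le s\le k$ and
$s\le r\le s\lfloor d/2\rfloor$. Consider the psd matrices in $\cE$ that have at
most $s$ nonzero blocks and rank at most $r$. Let $m_{\mathrm{tr}}$ be the least
$m$ for which some operator lets \eqref{eq:trace} recover all of them. Let
$m_{\mathrm{inj}}$ be the least $m$ for which some operator is injective on them.
Clearly $m_{\mathrm{inj}}\le m_{\mathrm{tr}}$. Put
\[
  M\define
  \begin{cases}
    r(2d-2r/s+1) & \text{if }\F=\R,\\
    4r(d-r/s)    & \text{if }\F=\C.
  \end{cases}
\]

\begin{corollary}\label{cor:sr}
Under these assumptions, the following hold.
\begin{itemize}
\item[(i)] $m_{\mathrm{tr}}\le M$.
\item[(ii)] If $\F=\C$ or $r$ is even, then
  $m_{\mathrm{inj}}\ge M-4r\log_2(4d)$. Otherwise this bound holds after
  subtracting a further $2d+1$.
\item[(iii)] If $r/s$ is an integer smaller than $d/2$ and $d-r/s$ is a power of
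  two, then $m_{\mathrm{inj}}=m_{\mathrm{tr}}=M$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $g$ be the concave quadratic polynomial that agrees with $\delta(d,\cdot)$ in
\eqref{eq:delta}. Then $M=s\,g(r/s)$.

(i) By \eqref{eq:layers} and \eqref{eq:sum}, the increments of $\delta(d,\cdot)$
are nonnegative and nonincreasing. So the largest weight of an admissible profile
is attained when $s$ entries lie in $\{\lfloor r/s\rfloor,\lceil r/s\rceil\}$ and
sum to $r$. These entries are at most $d/2$. By concavity of $g$, the weight is
at most $M$. Apply Theorem~\ref{thm:main} with $m=\lfloor M\rfloor$.

(ii) For $\F=\C$, the same profile has weight
$M-4\sum_{i\le s}(r_i-r/s)^2\ge M-s$.

For $\F=\R$ and even $r$, choose nonnegative even numbers $r_1,\dots,r_s$ that
sum to $r$ and differ by at most two. Then
\[
  \sum_{i\le s}g(r_i)=M-2\sum_{i\le s}(r_i-r/s)^2\ge M-2s ,
\]
and each $r_i$ is at most $\lfloor d/2\rfloor+1$. Decrease every $r_i>d/2$ by
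two. This lowers $g(r_i)$ by $4d+10-8r_i\le6$, so the resulting profile has
weight at least $M-8s$.

In both cases, Theorem~\ref{thm:general} and $s\le r$ give
\[
  m_{\mathrm{inj}}\ge M-8s-4r\log_2d\ge M-4r\log_2(4d).
\]
For $\F=\R$ and odd $r$, start from even numbers that sum to $r-1$, and use
$s\,g((r-1)/s)\ge M-(2d+1)$.

(iii) Apply Theorem~\ref{thm:exact} to a profile with $s$ entries equal to $r/s$.
\end{proof}

For $s=r$, the bound on the number of nonzero blocks follows from the bound on
the rank. Table~\ref{tab} records this case.

\begin{table}[ht]
\caption{Recovery of all psd matrices of rank at most $r$ with $k\ge r$ blocks of
size $d\ge2$.}\label{tab}
\centering
\begin{tabular}{lccl}
\toprule
Number of measurements & $\F=\R$ & $\F=\C$ & Reference\\
\midrule
Sufficient, explicit operator & $r(4d-2)+1$ & $r(4d-2)+1$ & Prop.~\ref{pr:explicit}\\
Sufficient & $r(2d-1)$ & $r(4d-4)$ & Cor.~\ref{cor:sr}(i)\\
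Necessary if $d=2^a+1\ge3$ & $r(2d-1)$ & $r(4d-4)$ & Cor.~\ref{cor:sr}(iii)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The independence of $k$ is due to the semidefinite constraint. Suppose that
nuclear norm minimization over all of $\cE$ recovers every matrix with at most
$s$ nonzero blocks and rank at most $s$. Restricting to one diagonal entry per
block shows that $\ell_1$-minimization recovers all $s$-sparse vectors in $\R^k$.
For $s\ge2$ this requires $m\ge c\,s\log(k/(Cs))$ with absolute constants
$c,C>0$~\cite[Theorem~10.11]{FR}. Thus the advantage of semidefiniteness, which
is shown by examples in~\cite[Section~4]{HMPT}, amounts here to a factor that is
unbounded as $k\to\infty$.
\end{remark}

\section{Conclusion and open questions}\label{sec:open}

With a suitable operator, trace minimization recovers all psd matrices whose rank
profile has weight at most $m$. For the profiles in Theorem~\ref{thm:exact}, no
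method can use fewer measurements than the weight, even with an operator designed
for that one profile. For those in Theorem~\ref{thm:general}, the possible saving
per unit of rank is logarithmic in the block size.

Three questions remain. First, we do not know the exact value of
$m_{\mathrm{tr}}$ for general $d$, or whether it equals $m_{\mathrm{inj}}$ for
large $k$. Second, Theorem~\ref{thm:general} does not cover real blocks of odd
rank. For a prescribed profile with many real blocks of rank one, and block sizes
outside Theorem~\ref{thm:exact}, we do not know whether the weight is necessary
to leading order. Third, all our statements concern exact data. It would be
useful to know how the best possible noise amplification grows with $k$ and $d$
when $m$ stays within a constant factor of the weight.

\end{document}
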